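\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Sine}{\mathrm{Sine}}
\newcommand{\Bes}{\mathrm{Bes}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{The Tenfold Way for Thick Spherical Matrix Ensembles with a Symmetry Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $X$ be uniform on the Frobenius sphere of radius $\sqrt N$ in a linear space $V$ of real symmetric $N\times N$ matrices. Suppose that $\dim V\ge N^{2-c}$, that $\E X^2$ is within $N^{c-1}$ of the identity, and that the exact symmetries of $V$ are isolated by a spectral gap $N^{-c}$, where $c>0$ is a small absolute constant. The relations defining $V$ are otherwise arbitrary. We prove that on each irreducible sector the eigenvalues near zero have the limiting law of one of the ten Altland--Zirnbauer ensembles. The law is determined by the matrices that commute or anticommute with $V$ and by the number of zero modes, these data being held fixed as $N\to\infty$. At nonzero bulk energies the limit is a sine process, and sectors that are inequivalent up to sign are asymptotically independent. For irreducible ensembles the limit at zero survives well-conditioned congruences, even when they destroy the symmetry. As an application, we prove the predicted periodic table of local statistics for the Sachdev--Ye--Kitaev model when the interaction order is close to half the (even) number of fermions.
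\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Dyson \cite{Dy} observed in 1962 that the three classical Gaussian ensembles correspond to the three real division algebras. Allowing symmetries that reverse the sign of the matrix leads to the ten classes of Altland and Zirnbauer \cite{AZ,HHZ}, which correspond to the ten real graded division algebras \cite{Ba,Wa}. The seven additional classes are recognized by their eigenvalues nearest to zero. These classifications are algebraic. They list the spaces of \emph{all} matrices with a given symmetry, and they do not say what happens when the entries satisfy further relations.

Kopp and Miller \cite{KM} study the uniform measure on a Frobenius sphere in the three classical spaces. They set it beside the many patterned ensembles in which linear relations produce new limiting densities, and they remark that spacing statistics seem insensitive to such changes. For the full unitary sphere, sine-kernel statistics are known \cite{GG}. We ask which local statistics occur on the sphere of an arbitrary linear subspace. \emph{Can linear relations create an eleventh class?} Our main result, Theorem \ref{thm:ten}, says that they cannot if the subspace is large, is balanced, and has no approximate symmetries other than its exact ones.

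Gaussian ensembles with general linear constraints were introduced by Papenbrock, Pluha\v r and Weidenm\"uller \cite{PPW}. A saddle-point argument in \cite{PW} gives GUE statistics below a critical number of constraints, at most about half the dimension, and its authors doubt that general statements are possible beyond that number. The universality theorems for correlated matrices \cite{AEK,Ch,EKS} assume decay of correlations, together with a lower bound on the covariance that fails once a single linear relation is imposed. At the origin, universality has been shown inside a prescribed class, for example for invariant ensembles \cite{ADMN} and for independent entries \cite{TV}.

The closest work in method is that of Guionnet, Huang and Wang \cite{GHW}. They prove bulk universality for polynomials in Wigner matrices through pencils with a fixed number of blocks, by combining quantum unique ergodicity with the characterization of the sine processes by loop equations due to Bourgade and Huang \cite{BH}. We follow the same two stages, and each needs a new ingredient. Without a block structure, the first stage must control a quartic form in the eigenvectors (Theorem \ref{thm:window}). The second requires a uniqueness theorem for the loop equations at the origin (Lemma \ref{lem:unique}).

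\subsection{Definitions}

All our ensembles consist of real symmetric matrices. Complex Hermitian and quaternionic self-adjoint matrices are included by regarding them as real operators. We write $|Y|$ for the Frobenius (or Euclidean) norm and $\|Y\|$ for the operator norm, and we put $\av Y=N^{-1}\Tr Y$ and $\|Y\|_p=\av{(Y^*Y)^{p/2}}^{1/p}$.

\begin{defn}[Linear ensembles]
A \textbf{linear ensemble} is a random matrix $X=\sum_{a=1}^d g_aA_a$, where the $A_a$ are real symmetric $N\times N$ matrices and $g$ is either uniform on the sphere of radius $\sqrt d$ in $\R^d$ or standard Gaussian. We let $V$ be the span of the $A_a$. If $g$ is uniform and the matrices $\sqrt{d/N}\,A_a$ are orthonormal, then $X$ is uniform on $\{A\in V:|A|=\sqrt N\}$, and we call it the \textbf{spherical ensemble of $V$}.
\end{defn}

The \textbf{symmetries} of $V$ are the elements of
\begin{equation}
\cK_\pm\ :=\ \{Y\in M_N(\R): YA=\pm AY\text{ for all }A\in V\}.
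\end{equation}
Let $\cE_\pm$ be the orthogonal projections of $M_N(\R)$ onto $\cK_\pm$, and define the self-adjoint operators
\begin{equation}
\cS[Y]\ :=\ \E\, XYX\ =\ \sum_a A_aYA_a,\qquad \cR\ :=\ \cS-\cE_++\cE_-.
\end{equation}

\begin{defn}[Admissible ensembles]
Put $K=N^c$, where $c>0$ is a sufficiently small absolute constant. A linear ensemble is \textbf{admissible} if it has the following properties.
\begin{itemize}
\item[(T)] It is \textbf{thick}: $\sum_a(\Tr A_aY)^2\le (K/N)|Y|^2$ for all real $Y$.
\item[(B)] It is \textbf{balanced}: $\|\E X^2-1\|\le K/N$.
\item[(G)] It has a \textbf{symmetry gap}: $|\cR[Y]|\le(1-1/K)|Y|$ for all real $Y$.
\end{itemize}
\end{defn}

For a spherical ensemble, (T) says that $\dim V\ge N^{2-c}$. When $\E X^2=1$, condition (G) says that $\E|XY\pm YX|^2\ge 2|Y|^2/K$ for all $Y$ orthogonal to the symmetries.

A \textbf{sector} is a minimal nonzero $V$-invariant subspace of $\R^N$, and $X$ is \textbf{irreducible} if $\R^N$ is a sector. Two sectors are \textbf{equivalent} if an element of $\cK_+$ maps one onto the other. They are \textbf{equivalent up to sign} if an element of $\cK_+\cup\cK_-$ does, in which case their spectra are equal or opposite.

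Suppose $X$ is irreducible. Then $\cK_+$ is $\R$, $\C$ or $\mathbb H$, and its symmetric elements are scalars. Hence every symmetry is a multiple of an orthogonal matrix, and $\cK_-$ is either zero or of the same dimension as $\cK_+$.

\begin{defn}[Type]
The \textbf{type} of an irreducible ensemble consists of $\beta=\dim\cK_+$ and, if $\cK_-\ne0$, two more integers: the trace $\theta$ of transposition on $\cK_-$, and the almost sure value $\nu$ of $\beta^{-1}\dim\ker X$. In that case we put
\begin{equation}
\alpha\ :=\ \beta\nu+(\beta-\theta)/2.
\end{equation}
The type of a sector $U$ is the type of $X|_U$.
\end{defn}

The ten graded division algebras $\cK_+\oplus\cK_-$ give the following list.
\[
\begin{array}{c|ccc|ccc|cccc}
\text{class}&\rm AI&\rm A&\rm AII&\rm BDI&\rm AIII&\rm CII&\rm CI&\rm C&\rm D&\rm DIII\\\hline
\beta&1&2&4&1&2&4&1&2&2&4\\
\theta&&&&1&0&-2&-1&-2&2&2\\
\alpha-\beta\nu&&&&0&1&3&1&2&0&1
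\end{array}
\]

For a sector $U$ and $E\in(-2,2)$, put $\omega=\sqrt{1-E^2/4}$. The \textbf{local spectrum} is
\begin{equation}
\xi_{U,E}\ :=\ \frac1\beta\sum_{\lambda}\delta_{\omega(\dim U)(\lambda-E)/\beta},
\end{equation}
where $\lambda$ runs over the eigenvalues of $X|_U$ with their real multiplicities, which are multiples of $\beta$. Convergence of such measures means convergence in law for the vague topology.

We write $\Sine_\beta$ for the bulk limit of the GOE, GUE or GSE, scaled to have intensity $1/\pi$. We write $\Bes_{\beta,\alpha}$ for the hard-edge process (see \cite{RR}) obtained as $n\to\infty$ from $n$ points in $(0,\infty)$ with density proportional to
\begin{equation}\label{eq:laguerre}
\prod_{i}x_i^\alpha e^{-\beta x_i^2/(8n)}\prod_{i<j}|x_i^2-x_j^2|^\beta .
\end{equation}
Up to scale, this is the law of the positive eigenvalues of the standard Gaussian ensemble in each of the last seven classes.

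\subsection{Results}

Let $\{J_r\}$ be the union of bases of $\cK_+$ and $\cK_-$, each orthonormal for $\av{Y^\top Y'}$, and let $\sigma_r=\pm1$ according as $J_r\in\cK_\pm$. For $u,v,w,x\in\R^N$, put
\begin{align}
P(u,v,w,x)&\ :=\ N\sum_a(u^\top A_av)(w^\top A_ax),\\
\widehat P(u,v,w,x)&\ :=\ \sum_r\sigma_r\big[(u^\top J_rx)(v^\top J_rw)+(u^\top J_rw)(v^\top J_rx)\big].
\end{align}
The form $P$ is the covariance of the ensemble, while $\widehat P$ depends only on the symmetries. The two are usually far apart. Our first theorem says that they agree on the eigenvectors of $X$ in a narrow window.

\begin{thm}\label{thm:window}
Put $\eta=N^{-1/100}$ and $\epsilon=N^{-10^{-5}}$. Let $X$ be admissible, let $|E|\le2$, and let $N$ be large. With probability at least $1-e^{-N^{4/5}}$,
\begin{equation}
|P(u,v,w,x)-\widehat P(u,v,w,x)|\ \le\ \epsilon
\end{equation}
for all unit vectors $u,v,w,x$ in the spectral subspace of $X$ for $[E-\eta,E+\eta]$.
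\end{thm}

In the next three theorems we consider a sequence of ensembles with $N\to\infty$. Away from zero only $\cK_+$ matters, and we obtain Dyson's threefold way.

\begin{thm}\label{thm:three}
Let $X$ be admissible and fix $E$ with $0<|E|<2$. Let $U_1,\dots,U_k$ be pairwise inequivalent sectors, where $k$ and the indices $\beta_1,\dots,\beta_k$ do not depend on $N$. Then the $\xi_{U_j,E}$ converge jointly to independent $\Sine_{\beta_j}$ processes.
\end{thm}

At zero all ten classes appear.

\begin{thm}\label{thm:ten}
Let $X$ be admissible. Let $U_1,\dots,U_k$ be sectors, no two equivalent up to sign, where $k$ and the types do not depend on $N$. Then the $\xi_{U_j,0}$ converge jointly to independent limits. For a sector of class {\rm AI}, {\rm A} or {\rm AII} the limit is $\Sine_\beta$. For the other seven classes it is
\begin{equation}\label{eq:limit}
\nu\delta_0+\sum_{x\in\Bes_{\beta,\alpha}}(\delta_x+\delta_{-x}).
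\end{equation}
Moreover, $\nu=0$ in classes {\rm C} and {\rm CI}, and $\nu\le1$ in classes {\rm D} and {\rm DIII}.
\end{thm}

The sectors need not be independent for finite $N$. One block of $X$ may even determine all the others.

At zero, balance is needed only up to congruence.

\begin{thm}\label{thm:congruence}
Let $X$ be a linear ensemble. Suppose there is a deterministic real matrix $T$ with $\|T\|,\|T^{-1}\|\le N^c$ such that $X_0=T^\top XT$ is admissible and irreducible, with type independent of $N$. Put
\[
b\ =\ \big(\av{T^\top T}^2-\|\cE_-[T^\top T]\|_2^2\big)^{1/2},
\]
where $\cE_-$ belongs to $X_0$. Then $\beta^{-1}\sum_\lambda\delta_{bN\lambda/\beta}$, summed over the eigenvalues of $X$, converges to the limit that Theorem \ref{thm:ten} assigns to the type of $X_0$.
\end{thm}

Thus the mirror symmetry in \eqref{eq:limit} can emerge in the limit although the spectrum of $X$ is not symmetric.

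We collect some estimates in \S\ref{sec:prelim} and prove the four theorems, in order, in \S\S\ref{sec:window}--\ref{sec:congruence}. In \S\ref{sec:examples} we show that (G) is automatic for exactly balanced spaces containing more than half the dimensions of a class, treat the Sachdev--Ye--Kitaev model, and discuss the hypotheses.

\section{Preliminary Lemmas}\label{sec:prelim}

Until \S\ref{sec:congruence} the ensemble is admissible, and $H$ denotes its Gaussian version. We write $x\lesssim y$ or $x=O(y)$ if $|x|\le CK^Cy$ with $C$ absolute. For matrices, $O(\cdot)$ refers to the operator norm. Only finitely many such estimates are used, and $c$ is chosen last, so that each factor $K^C$ is smaller than every fixed power of $N$ with which it competes.

An event is \textbf{likely} if it fails with probability at most $C\exp(-N^{9/10}/C)$. An intersection of $\exp(CN^{3/4})$ uniformly likely events is likely.

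By (T), the map $g\mapsto H$ has Lipschitz constant at most $\sqrt{K/N}$ in the Frobenius norm. So for any complex $\ell$-Lipschitz function $f$,
\begin{equation}\label{eq:conc}
\PP(|f(H)-\E f(H)|>t)\ \le\ 4\exp\big(-t^2N/(4K\ell^2)\big).
\end{equation}
Condition (T) also gives $|A_a|^2\le K/N$, and (B) gives $\sum_a|A_a|^2\ge N/2$. Hence $d\ge N^2/(2K)$. The spherical version of the ensemble is $H/r$ with $r=|g|/\sqrt d$, and
\begin{equation}\label{eq:radius}
|r-1|\le N^{-1/2}\quad\text{is likely.}
\end{equation}

Call a real $4$-linear form $R$ \textbf{bounded} if the $N^2\times N^2$ matrix $(R_{ij,kl})$ has norm $O(1)$. Define $\cS_R$ by
\[
N u^\top\cS_R[vw^\top]x\ =\ R(u,v,w,x),
\]
so that $\cS_P=\cS$. All operators on matrices are extended complex linearly. If $R$ is bounded and $u,v$ are unit vectors, then
\begin{equation}\label{eq:bounded}
\|\cS_R[Y]\|\lesssim\|Y\|_1,\qquad |R(u,v,\cdot,\cdot)|\lesssim1,\qquad |R(u,\cdot,\cdot,\cdot)|\lesssim\sqrt N,\qquad |R|\lesssim N.
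\end{equation}
The first bound follows from the singular value decomposition of $Y$. The last two follow from the second by summing squares over a basis, and the third holds with $u$ in any slot. By (T), $P$ is bounded.

\begin{lem}\label{lem:sym}
We have $\dim\cK_\pm\lesssim1$, and $\|Y\|\le2K\|Y\|_1$ for $Y\in\cK_\pm$. The operators $\cE_+\cE_-$ and $\cE_\pm\cR$ have norm $O(1/N)$ with respect to $\|\cdot\|_2$. Every sector $U$ has $\dim U\ge N/(2K)$, and $X|_U$ satisfies {\rm (T), (B), (G)} with the same $K$.
\end{lem}

\begin{proof}
For $Y\in\cK_\pm$ we have $\cS[Y]=\pm\cS[1]Y$. Therefore $\|Y\|\le2\|\cS[Y]\|\le2K\|Y\|_1$ and $|\cS[Y]|\ge|Y|/2$. The Hilbert--Schmidt norm of $\cS$ is $|P|/N\lesssim1$, which bounds the dimensions. For $Y_\pm\in\cK_\pm$, self-adjointness of $\cS$ and (B) give $|\av{Y_-^\top Y_+}|\le(K/N)\|Y_-\|_2\|Y_+\|_2$. This bounds $\cE_+\cE_-$, then $\cR\cE_\pm$, and then its adjoint.

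The orthogonal projection $e$ onto $U$ lies in $\cK_+$, so $1\le2K\av e$. The map $Y\mapsto eYe$ commutes with $\cS$ and $\cE_\pm$, and the symmetries of $X|_U$ are $e\cK_\pm e$. This proves the last claim.
\end{proof}

It follows that $\widehat P$ is bounded, that $\cR$ comes from a bounded form, and that
\begin{equation}\label{eq:Shat}
\cS_{\widehat P}[Y]\ =\ \cE_+[Y]-\cE_-[Y]+\frac1N\sum_r\sigma_rJ_rY^\top J_r .
\end{equation}

Let $G(z)=(X-z)^{-1}$. Let $m=m(z)$ be the Stieltjes transform of the semicircle law, so that $1+zm+m^2=0$ and $|m|\le1$. We need only a crude semicircle law. See \cite{BBvH} for much more general ones.

\begin{lem}\label{lem:global}
Let $z=E+iy$ with $|E|\le2$ and $\eta^3\le|y|\le3$. Then $\|\E G-m\|\lesssim N^{-1/3}$. If $R$ is bounded and $Y=O(1)$ is deterministic, it is likely that
\[
\|\cS_R[(G-m)Y]\|\lesssim N^{-1/3}.
\]
In particular it is likely that $|\av G-m|\lesssim N^{-1/3}$.
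\end{lem}

\begin{proof}
Take $y>0$. By \eqref{eq:radius} we may take $X=H$, since this changes $G$ by $O(N^{-1/2}y^{-2})$ on a likely event. For unit vectors $u,v$, the function $u^*\cS_R[GY]v$ has Lipschitz constant $O(N^{-1/2}y^{-2})$ by \eqref{eq:bounded}. Using \eqref{eq:conc} on a net of $e^{CN}$ pairs, it is likely that
\begin{equation}\label{eq:fluct}
\|\cS_R[(G-\E G)Y]\|\ \lesssim\ N^{-1/2}y^{-2}.
\end{equation}
Gaussian integration by parts gives $\E[1+zG+\cS[G]G]=0$. With $\Delta=\E G-m$, this and \eqref{eq:fluct} yield
\[
\Delta/m\ =\ m\cS[\Delta]+\cS[\Delta]\Delta+O(N^{-1/2}y^{-3}).
\]
Now $\|\cS[\Delta]\|\le\|\cS[1]\|\|\Delta\|$ and $|m|^{-1}-|m|\ge y$, so
\[
y\|\Delta\|\ \le\ 2\|\Delta\|^2+O(N^{-1/2}y^{-3}).
\]
Thus either $\|\Delta\|\ge y/4$ or $\|\Delta\|\lesssim N^{-1/2}y^{-4}$. At $y=3$ we have $\|\Delta\|\le2/3<y/4$. By continuity the second alternative holds for all $y\ge\eta^3$.
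\end{proof}

The last lemma is a Gaussian shift argument of the kind used by Lata\l a \cite{La} for Gaussian chaos.

\begin{lem}\label{lem:cover}
Let $f$ be a continuous map from $\R^n$ to a normed space, let $\mathcal X$ be a subset of the ball of radius $2$, and let $h$ be a standard Gaussian vector. Suppose that $\E\|f(x+th)-f(x)\|\le\delta$ for all $x\in\mathcal X$. Then $f(\mathcal X)$ contains a $4\delta$-net with at most $4e^{4/t^2}$ elements.
\end{lem}

\begin{proof}
Let $\Omega_x=\{y:\|f(y)-f(x)\|\le2\delta\}$. By the Markov and Cauchy--Schwarz inequalities,
\[
\tfrac14\ \le\ \PP(x+th\in\Omega_x)^2\ \le\ e^{|x|^2/t^2}\,\PP(th\in\Omega_x).
\]
Points whose images are more than $4\delta$ apart have disjoint sets $\Omega_x$. A maximal separated family is the required net.
\end{proof}

\section{Proof of Theorem \ref{thm:window}}\label{sec:window}

In this section $G$ is the resolvent of $H$, and $\Pi$ is the spectral projection of $H$ for $[E-2\eta,E+2\eta]$. By \eqref{eq:radius}, it is likely that the range of $\Pi$ contains the subspace in the theorem.

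We begin with quadratic forms. The following lemma is a form of eigenstate thermalization. Estimating chains of resolvents for this purpose is an idea of Cipolloni, Erd\H os and Schr\"oder \cite{CES}.

\begin{lem}\label{lem:que}
Let $B=O(1)$ be a deterministic real matrix with $\|\cE_\pm B\|_2\lesssim1/N$. It is likely that $\|\Pi B\Pi\|\lesssim N^{-1/3200}$.
\end{lem}

\begin{proof}
By treating $B+B^\top$ and $i(B-B^\top)$ separately, we may assume instead that $B$ is Hermitian. Put
\[
G_\pm=G(E\pm i\eta),\quad F=\eta(G_+G_-)^{1/2},\quad Z=FBF,\quad \Omega_j=B(F^2B)^{j-1},\quad \mu_j=\|Z\|_j^j .
\]
Then $\|\Pi B\Pi\|\le5\|Z\|$, $F\Omega_jF=Z^j$, and $F^2=\eta(G_+-G_-)/(2i)$. Each $\eta G_\pm$ is $F$ times a unitary matrix that commutes with $F$. Therefore
\begin{equation}\label{eq:chain}
\eta^2\|G\Omega_jG'\|_1=\mu_j\qquad\text{for }G,G'\in\{G_+,G_-\}.
\end{equation}

Let $q\le3200$ be even and put $\Omega=\Omega_{q-1}$. Then $\mu_q=\av{F^2\Omega F^2B}$ is a combination of the four quantities $\eta^2\av{G\Omega G'B}$ with coefficients $\pm1/4$. Fix one of them, let $m,m'$ be the semicircle values corresponding to $G,G'$, and put
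\[
Y=(1-mm'\cR)^{-1}[B].
\]
By (G), $\|Y\|_2\lesssim1$. From $Y=B+mm'\cR[Y]$, \eqref{eq:bounded} and Lemma \ref{lem:sym} we get $Y=O(1)$ and $\cE_\pm Y=O(1/N)$. Hence $B=Y-mm'\cS[Y]+O(1/N)$.

Insert $G=m-m(H+m)G$ in $\E\av{G\Omega G'Y}$ and integrate by parts. Writing $\partial_a=\partial/\partial g_a$, we find
\begin{align}\label{eq:SD}
\E\av{G\Omega G'(Y-mm'\cS[Y])}\ =\ &m\,\E\av{\Omega G'Y}+m\,\E\av{G\Omega G'\Xi}\nonumber\\
&-m\sum_a\E\av{A_aG(\partial_a\Omega)G'Y},
\end{align}
where $\Xi=Y(\cS[G]-m)+\cS[(G'-m')Y]$. By Lemma \ref{lem:global} it is likely that $\Xi=O(\eta)$. For the first term on the right we use $\Omega F=BFZ^{q-2}$. For the last we use
\[
\partial_a\Omega\ =\ -\frac\eta{2i}\sum_{j=1}^{q-2}\Omega_j\,(G_+A_aG_+-G_-A_aG_-)\,\Omega_{q-1-j}.
\]
After multiplication by $\eta^2$, the resulting terms are bounded by
\[
\eta^3\,\big|\av{\cS[G\Omega_jG_\pm]\,G_\pm\Omega_{q-1-j}G'Y}\big|\ \lesssim\ \eta^{-1}\mu_j\mu_{q-1-j},
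\]
by \eqref{eq:bounded} and \eqref{eq:chain}. Altogether,
\begin{equation}\label{eq:rec}
\E\mu_q\ \lesssim\ \eta\,\E\|FZ^{q-2}\|_1+\eta\,\E\mu_{q-1}+\frac1\eta\sum_{j=1}^{q-2}\E\mu_j\mu_{q-1-j}+e^{-\sqrt N}.
\end{equation}
The matrix $F$ is a function of $H$ with Lipschitz constant at most $1/\eta$ in the Frobenius norm. So by \eqref{eq:conc} it is likely that
\begin{equation}\label{eq:upgrade}
\mu_q^{1/q}\ \le\ (\E\mu_q)^{1/q}+\eta .
\end{equation}

Put $\tau=\eta^{1/16}$. We claim that $\mu_j\lesssim\eta\tau^{j+1}$ is likely for $1\le j\le3200$.

By Lemma \ref{lem:global}, it is likely that $\av{F^2}\lesssim\eta$, and hence that $\|F\|_1\lesssim\eta^{1/2}$ and $\mu_1\lesssim\eta$. Now \eqref{eq:rec} and \eqref{eq:upgrade} with $q=2$ give $\mu_2\lesssim\eta^{3/2}$.

For $j=1$, let $\Pi'$ be the spectral projection for $|\lambda-E|\le\eta^{3/4}$. Lemma \ref{lem:global} at $E+i\eta^{3/4}$ gives $\av{\Pi'}\lesssim\eta^{3/4}$ and $\av{(1-\Pi')F^2}\lesssim\eta^{5/4}$. Thus
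\[
\mu_1\ \le\ \|\Pi'\|_2\|Z\|_2+\|(1-\Pi')F\|_2\|B\|\|F\|_2\ \lesssim\ \eta^{9/8}\ =\ \eta\tau^2 .
\]

Suppose the claim holds for $j\le q-2$, where $q\ge4$ is even. The first two terms in \eqref{eq:rec} are $O(\eta\,\E\mu_{q-2})$, so \eqref{eq:rec} and \eqref{eq:upgrade} give the claim for $q$. The inequality $\mu_{q-1}^2\le\mu_{q-2}\mu_q$ then gives it for $q-1$.

Finally take $q=3200$. Then $\|Z\|\le(N\mu_q)^{1/q}\lesssim N^{1/3200}\tau=N^{-1/3200}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:window}]
Put $R=P-\widehat P$ and $\rho=N^{-1/25600}$, so that the bound in Lemma \ref{lem:que} is $\rho^8$. The form $R$ is bounded, and it is symmetric in its first two and in its last two arguments. We use Lemma \ref{lem:cover} twice.

First let $f(v,w)=N\cR[vw^\top]$. For unit vectors $v,w$ we have $f(v,w)=O(1)$. With $t=N^{-3/8}$ and independent standard Gaussian vectors $h,h'$, \eqref{eq:bounded} gives
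\[
\E\|f(v+th,w+th')-f(v,w)\|_2\ \lesssim\ N^{-1/2}(t\sqrt N+t^2N)\ \lesssim\ N^{-1/4}.
\]
So these matrices have a deterministic $O(N^{-1/4})$-net for $\|\cdot\|_2$ with at most $4\exp(4N^{3/4})$ elements $Y$. By Lemma \ref{lem:sym}, Lemma \ref{lem:que} applies to each $\cR[Y]$, and it is likely that its conclusion holds for all of them.

If $v,w$ are unit vectors in the range of $\Pi$ and $Y$ is a net element nearest to $f(v,w)$, then
\[
\|f(v,w)\|_2^2=\av{Y^\top f(v,w)}+O(N^{-1/4})=v^\top\cR[Y]w+O(N^{-1/4})\ \lesssim\ \rho^8.
\]
By \eqref{eq:Shat}, $R(\cdot,v,w,\cdot)=f(v,w)-\sum_r\sigma_rJ_rwv^\top J_r$, and the sum has Frobenius norm $O(1)$. Hence it is likely that all such $v,w$ satisfy
\begin{equation}\label{eq:slice}
|R(\cdot,v,w,\cdot)|\ \le\ CK^C\rho^4\sqrt N .
\end{equation}

Next let $\mathcal X$ be the deterministic set of triples $(u,v,w)$ of unit vectors such that both $(v,w)$ and $(u,w)$ satisfy \eqref{eq:slice}. Now let $f(u,v,w)=R(u,v,w,\cdot)\in\R^N$ and $t=\rho^{-2}N^{-1/2}$. Add $t$ times an independent Gaussian vector to each argument and expand. By \eqref{eq:slice} and \eqref{eq:bounded}, the expected norm of the change in $f$ at a point of $\mathcal X$ is
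\[
O\big(t(\rho^4\sqrt N+1)+t^2\sqrt N+t^3N\big)\ =\ O(\rho^2).
\]
So $f(\mathcal X)$ has an $O(\rho^2)$-net of at most $4\exp(4\rho^4N)$ vectors $y$, each of length $O(1)$.

For each such $y$ we have $|\Pi y|\le3\rho|G(E+i\rho)y|$. By Lemma \ref{lem:global},
\[
\E\,\rho^2|G(E+i\rho)y|^2\ =\ \rho\,y^\top\im\E G(E+i\rho)\,y\ \lesssim\ \rho .
\]
The function $\rho|G(E+i\rho)y|$ has Lipschitz constant $O(1/\rho)$. By \eqref{eq:conc}, $|\Pi y|\lesssim\sqrt\rho$ except with probability $4\exp(-\rho^3N)$. It is therefore likely that this holds on the whole net, and then $|\Pi f|\lesssim\sqrt\rho$ on $\mathcal X$.

By \eqref{eq:slice}, every triple of unit vectors in the range of $\Pi$ belongs to $\mathcal X$. So it is likely that $|R(u,v,w,x)|\lesssim\sqrt\rho=N^{-1/51200}$ for all unit vectors in that range. For small $c$ this proves the theorem.
\end{proof}

\section{Proof of Theorem \ref{thm:three}}\label{sec:three}

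We derive the loop equations for every fixed $E\in(-2,2)$, including $E=0$. Until the final proof in this section, $X$ is irreducible. We choose each $J_r$ symmetric or antisymmetric, so that $J_r^2=1$ or $J_r^2=-1$, respectively. These signs sum to $2-\beta$ over $\cK_+$ and to $\theta$ over $\cK_-$. Put
\[
\iota\ =\ N\|\cE_-[1]\|_2\ =\ \Big(\sum_{\sigma_r=-1}(\Tr J_r)^2\Big)^{1/2}.
\]
If $\cK_-=0$ we set $\theta=0$.

\begin{lem}\label{lem:zero}
If $\cK_-\neq0$ and $N$ is large, then
\begin{equation}\label{eq:index}
\iota^2\ =\ \beta\nu\,(\beta\nu+2-\beta-\theta).
\end{equation}
In classes {\rm C} and {\rm CI} we have $\nu=0$, and in classes {\rm D} and {\rm DIII} we have $\nu\le1$.
\end{lem}

\begin{proof}
Let $\Pi_0$ be the projection onto $\ker X$. Almost surely $X$ has the least nullity in $V$. Then $\Pi_0A_a\Pi_0=0$, since otherwise $X+tA_a$ would have smaller nullity for small $t\ne0$. Thus $\Tr\Pi_0\cS[\Pi_0]=0$.

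An element $J\in\cK_-$ exchanges the eigenspaces of $\lambda$ and $-\lambda$, so $\Tr J\Pi_0=\Tr J$. Therefore \eqref{eq:Shat} gives
\[
N\Tr\Pi_0\cS_{\widehat P}[\Pi_0]\ =\ (\beta\nu)^2-\iota^2+\beta\nu(2-\beta-\theta).
\]
By Theorem \ref{thm:window} at $E=0$, this is at most $\epsilon(\beta\nu)^2$ in absolute value. Lemma \ref{lem:sym} gives $\iota\lesssim1$, so $\nu\lesssim1$ and the error is less than $1$. If $\iota\ne0$, it is the trace of the symmetric orthogonal matrix $J=\cE_-[1]/\|\cE_-[1]\|_2$. So $\iota$ is an integer, and \eqref{eq:index} follows.

This $J$ commutes with $\cK_+$ and satisfies $\cK_-=J\cK_+$, which forces $\theta=2-\beta$. Hence $\iota=0$ in classes C, CI, D and DIII, and \eqref{eq:index} gives the stated values of $\nu$.
\end{proof}

From now on $\beta$ is independent of $N$, and so is the whole type if $E=0$. Constants $C$ may depend on these data, on $E$, and on the test functions, but not on $N$. Put
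\begin{equation}
z=E+\frac{\beta\zeta}{\omega N},\qquad s(\zeta)=\frac{\av{G(z)}+E/2}{\omega}=\frac E{2\omega}+\sum_i\frac1{x_i-\zeta},
\end{equation}
where the $x_i$ are the points of the local spectrum, and write
\[
s[\zeta,\zeta']\ =\ \partial_{\zeta'}\frac{s(\zeta)-s(\zeta')}{\zeta-\zeta'}\ =\ \sum_i\frac1{(x_i-\zeta)(x_i-\zeta')^2}.
\]

A \textbf{test function} $\Phi$ is a smooth function of finitely many values $s(\zeta_l)$, $\zeta_l\notin\R$, which together with its gradient has polynomial growth. Dependence on $\overline{s(\zeta_l)}$ is treated as dependence on $s(\bar\zeta_l)$, and $\partial_l$ is the Wirtinger derivative with respect to $s(\zeta_l)$. Let $\chi=1$ if $E=0$ and $\cK_-\ne0$, and let $\chi=0$ otherwise. Define
\begin{align}\label{eq:L}
\cL(\zeta,\Phi)\ =\ &\E\Big[\Big(s(\zeta)^2+1+\Big(\frac2\beta-1\Big)s'(\zeta)+\chi\frac{\theta s(\zeta)}{\beta\zeta}-\chi\frac{\iota^2}{\beta^2\zeta^2}\Big)\Phi\Big]\nonumber\\
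&+\frac2\beta\sum_l\E\big[(s[\zeta,\zeta_l]-\chi s[\zeta,-\zeta_l])\,\partial_l\Phi\big].
\end{align}

\begin{lem}\label{lem:loop}
Suppose that $z$ and the $z_l$ are within $\eta^3$ of $E$, and that $|\im\zeta|$ and the $|\im\zeta_l|$ are bounded below. With $\Lambda=1+\|G(z)\|_1+\sum_l\|G(z_l)\|_1$,
\begin{equation}
|\cL(\zeta,\Phi)|\ \le\ C\epsilon\,\E\Big[\Lambda^2|\Phi|+\Lambda^3\sum_l|\partial_l\Phi|\Big]+Ce^{-\sqrt N}.
\end{equation}
\end{lem}

\begin{proof}
Write $G=G(z)$ and $G_l=G(z_l)$. In the Gaussian case, integration by parts in $\E f$, where $f=\Phi\av{XG}$, gives
\begin{equation}\label{eq:exact}
\E\big[(1+z\av G+\av{G\cS[G]})\Phi\big]+\frac1\omega\sum_l\E\Big[\partial_l\Phi\sum_a\av{A_aG}\av{A_aG_l^2}\Big]=0 .
\end{equation}
On the sphere, the divergence theorem gives the same identity with right side $-d^{-1}\E[g\cdot\nabla f-2f]$. This is within the stated error, because $|g\cdot\nabla\av G|=|\av{XG^2}|\le CN\Lambda^2$ and $d\ge N^2/(2K)$.

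Everything in \eqref{eq:exact} is bounded by a power of $N$, so we may estimate errors on the events of Theorem \ref{thm:window} and Lemma \ref{lem:global}. We show that $P$ can be replaced by $\widehat P$. Let $R=P-\widehat P$, and let $u_i$ be an orthonormal eigenbasis of $X$ with eigenvalues $\lambda_i$.

Put $G_0=G(E+i\eta^3)$, and let $\Delta_i$ be the eigenvalues of $G-G_0$. Then
\[
\av{G\cS_R[G]}\ =\ \av{(2G-G_0)\cS_R[G_0]}+\frac1{N^2}\sum_{i,j}\Delta_i\Delta_jR(u_i,u_j,u_j,u_i).
\]
We have $\|G_0\|_1\le3\|G\|_1$. Also $\cS_R[1]=O(1/N)$ by \eqref{eq:Shat}, so $\cS_R[G_0]=O(N^{-1/3})$ by Lemma \ref{lem:global}. In the sum, $|\Delta_i|\le C\eta$ if $|\lambda_i-E|>\eta$, while the factor $R$ is at most $\epsilon$ if both eigenvalues are within $\eta$ of $E$. Hence $|\av{G\cS_R[G]}|\le C\epsilon\Lambda^2$.

The sum over $a$ in \eqref{eq:exact} is
\begin{equation}\label{eq:cross}
\frac1{N^3}\sum_{i,j}\frac{P(u_i,u_i,u_j,u_j)}{(\lambda_i-z)(\lambda_j-z_l)^2}.
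\end{equation}
Put $R$ in place of $P$. The terms with both eigenvalues within $\eta$ of $E$ contribute at most $\epsilon\Lambda^3$. For the other terms we use that $R$ is a bounded bilinear form on matrices. The parts of $G$ and $G_l^2$ outside the window have Frobenius norm at most $C\sqrt N\eta^{-2}$, while $|G|\le N\Lambda$ and $|G_l^2|\le N^2\Lambda^2$. So those terms contribute $O(N^{-1/2}\eta^{-2}\Lambda^3)$.

It remains to compute with $\widehat P$. For $J\in\cK_-$ we have $JG(z)=-G(-z)J$ and $\Tr JG(z)=-\Tr J/z$. By \eqref{eq:Shat},
\[
\av{G\cS_{\widehat P}[G]}\ =\ \av G^2+\frac{2-\beta}N\av{G^2}+\frac{\theta\av G}{Nz}-\frac{\iota^2}{N^2z^2}.
\]
With $\widehat P$ in place of $P$, the expression \eqref{eq:cross} equals
\[
\frac2{N^3}\sum_r\sigma_r\Tr GJ_rG_l^2J_r^\top\ =\ \frac{2\beta}{N^2}\big\langle G\,\big(G(z_l)^2-1_{\cK_-\ne0}\,G(-z_l)^2\big)\big\rangle .
\]
If $E\ne0$, the terms coming from $\cK_-$ are at most $CK^C\Lambda^2/N$. For the last of them, note that the spectrum is symmetric and that no eigenvalue is close to both $z$ and $-z_l$. Finally,
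\[
1+z\av G+\av G^2=\omega^2(s^2+1)+(z-E)\av G .
\]
Dividing \eqref{eq:exact} by $\omega^2$ proves the lemma.
\end{proof}

A holomorphic function on the upper half plane with nonnegative imaginary part is \textbf{particle-generated} if the measure in its Nevanlinna representation is a locally finite sum of unit point masses. We extend it to the lower half plane by reflection. Locally uniform limits of such functions are particle-generated, and their measures converge vaguely \cite[Lemma 2.1]{BH}.

\begin{lem}\label{lem:tight}
The functions $s$ are tight for locally uniform convergence. Every limit point has finite moments of all orders and satisfies $\cL(\zeta,\Phi)=0$ for all $\zeta\notin\R$ and all test functions $\Phi$.
\end{lem}

\begin{proof}
We extract moment bounds from the loop equations, as in \cite{BMP}. Let $\zeta=iy$ with $y\ge1$ and $\im z\le\eta^3$. Put $Q=s(\zeta)^2+1$ and $\Phi=Q^{q-1}\bar Q^q$. We have $|s'|\le|s|/y$, and each $s[\cdot,\cdot]$ in \eqref{eq:L} is at most $|s|/y^2$ in absolute value. Lemma \ref{lem:loop} gives
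\[
\E|Q|^{2q}\le C\,\E\Big[\Big(\frac{1+|s|}y+\epsilon\Lambda^2\Big)|Q|^{2q-1}+\Big(\frac{|s|^2}{y^2}+\epsilon\Lambda^4\Big)|Q|^{2q-2}\Big]+Ce^{-\sqrt N}.
\]
By H\"older's inequality,
\begin{equation}\label{eq:holder}
\|s(iy)^2+1\|_{L^{2q}}\ \le\ C\,\frac{1+\|s(iy)\|_{L^{2q}}}y+C\sqrt\epsilon\,\|\Lambda\|_{L^{4q}}^2 .
\end{equation}

A dyadic decomposition of the real line gives
\[
\Lambda\ \le\ C+C\sum_{1\le2^j\le N}\im s(2^ji).
\]
Let $S$ be the largest of the norms $\|s(2^ji)\|_{L^{4q}}$ in this sum. Those with $\im z\ge\eta^3$ are bounded, by Lemma \ref{lem:global} or trivially. For the others we use \eqref{eq:holder}, and obtain
\[
S^2\ \le\ C(1+S)+C\sqrt\epsilon\,(\log N)^2(1+S)^2 .
\]
Hence $S\le C$.

On compact subsets of $\C\setminus\R$ we have $|s(\zeta)|\le C|s(i)|$ and $|x-\zeta|\ge|x-i|/C$ for real $x$. The first bound gives tightness and uniform integrability. The second gives $\|\Lambda\|_{L^q}\le C\log N$ for fixed $\zeta,\zeta_l$, so the error in Lemma \ref{lem:loop} tends to zero.
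\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
We use the following theorem of Bourgade and Huang \cite[Theorem 1.5]{BH}. \emph{Let $\beta>0$ be rational, and let $s$ be a random particle-generated function whose values have finite moments of all orders. Suppose that \eqref{eq:L}, with $\chi=0$, vanishes for all nonreal $\zeta$ and all monomials $\Phi=\prod_ls(\zeta_l)$. Then the poles of $s$ form the $\Sine_\beta$ process.}

By Lemma \ref{lem:sym}, after decreasing $c$, Lemma \ref{lem:tight} applies to each $X|_{U_j}$. Let $(s_1,\dots,s_k)$ be a joint limit point. The poles of $s_j$ form $\Sine_{\beta_j}$, and only independence remains.

In the identity \eqref{eq:exact} for $U_1$, multiply $\Phi$ by a bounded positive test function $\Psi$ of the other sectors. This adds terms of the form \eqref{eq:cross}, with $u_i\in U_1$ and $u_j$ in another sector, and with each trace normalized by the dimension of its sector. If both eigenvalues are within $\eta$ of $E$, then $u_i^\top J_ru_j=0$ for every symmetry $J_r$ of the full ensemble. For $J_r\in\cK_+$ this is Schur's lemma. For $J_r\in\cK_-$ it holds because $J_ru_j$ has its eigenvalue near $-E$.

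So Theorem \ref{thm:window}, applied to the full ensemble, gives $|P(u_i,u_i,u_j,u_j)|\le\epsilon$. The estimates of Lemma \ref{lem:loop} show that the added terms tend to zero, as does the added radial derivative in the spherical case.

Thus $s_1$ satisfies the loop equations under the probability measure $\Psi\,d\PP/\E\Psi$, and the law of its poles does not depend on $\Psi$. These poles are therefore independent of $(s_2,\dots,s_k)$. Induction on $k$ finishes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:ten}}\label{sec:ten}

We need a counterpart of the theorem of Bourgade and Huang for $\chi=1$. We first recover the conditional law of finitely many points given all the others. For $\beta=2$, limits of such laws were found in \cite{MS} by orthogonal polynomials. Here we compare them by monotonicity and scaling.

\begin{lem}\label{lem:unique}
Fix a type $(\beta,\theta,\nu)$ and define $\iota^2$ by \eqref{eq:index}. There is at most one law of a random odd particle-generated function $s$ which has finite moments of all orders, has mass in $\nu+2\mathbb Z_{\ge0}$ at the origin, and satisfies $\cL=0$ with $\chi=1$.
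\end{lem}

\begin{proof}
\emph{Step 1: density.} The proof of \eqref{eq:holder} applies with $\epsilon=0$. Since $|s+i|\ge1$ in the upper half plane, it gives $\|s(iy)-i\|_{L^2}\le C/y$ for $y\ge1$. So almost surely $s(iy)\to i$ along the integers. The value $s(iy)$ is purely imaginary and $y\im s(iy)$ is increasing, so the convergence holds for all $y\to\infty$.

By Vitali's theorem, $s(r\zeta)\to i$ locally uniformly in the upper half plane as $r\to\infty$. Hence the poles have density $1/\pi$, and the Nevanlinna representation has no linear term. Using oddness,
\begin{equation}\label{eq:rep}
s(\zeta)=-\frac{\nu+2n_0}\zeta+\sum_{j\ge1}\frac{2\zeta}{x_j^2-\zeta^2},\qquad 0<x_1\le x_2\le\cdots,\qquad \frac{x_j}j\to\pi ,
\end{equation}
where $n_0\ge0$ is an integer.

\emph{Step 2: no collisions.} Let $\zeta=iy\to0$ in $\zeta^2\cL(\zeta,1)=0$. The bound $y|s(iy)|\le|s(i)|$ for $y\le1$ justifies dominated convergence. With \eqref{eq:index}, we obtain
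\[
\E\Big[4n_0\Big(n_0-1+\frac{\alpha+1}\beta\Big)\Big]=0 .
\]
So $n_0=0$.

Next take $\zeta=x+iy$ and $\Phi=s(\bar\zeta)$. Multiply the equation by $y^2\varphi(x)$, where $\varphi\ge0$ is continuous with compact support in $(0,\infty)$, and integrate in $x$. Since $y^2\int|x_j-\zeta|^{-3}dx\le C$, the integral inside the expectation is bounded by $C(1+|s(i)|)^3$. As $y\to0$, only products of three singular factors at the same pole survive. We have
\[
\int\frac{du}{(u-i)^2(u+i)}\ =\ \frac{i\pi}2\ =\ -\int\frac{du}{(u-i)(u+i)^2},
\]
so a pole $p$ of multiplicity $n$ contributes $\frac{i\pi}2\varphi(p)\,n(n-1)(n+2/\beta)$. The expectation vanishes, and therefore the $x_j$ are distinct.

\emph{Step 3: conditional laws.} Substitute \eqref{eq:rep} in \eqref{eq:L}. The terms in $\zeta^{-2}$ cancel by \eqref{eq:index}. After multiplication by $-\beta/2$, the equation becomes
\begin{equation}\label{eq:ibp}
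\E\Big[\sum_i\phi(x_i)\frac{\partial\Phi}{\partial x_i}+\Phi D_\phi\Big]=0,
\end{equation}
where $\phi(x)=2x/(x^2-\zeta^2)$ and
\begin{equation}\label{eq:D}
D_\phi=\sum_i\Big(\phi'(x_i)+\alpha\frac{\phi(x_i)}{x_i}\Big)+\beta\sum_{i\ne j}\frac{x_i\phi(x_i)-x_j\phi(x_j)}{x_i^2-x_j^2}-\frac\beta4\lim_{x\to\infty}x\phi(x).
\end{equation}

To extend this identity, put $t=1/(1+x^2)$. For $r>0$ we have $1/(x^2+r^2)=t\,p(t)$, where $p(t)=1/(1+(r^2-1)t)$. These functions $p$ span a dense subspace of $C^1[0,1]$, since differentiation in $r^2$ at $r=1$ produces all monomials.

Let $\Sigma=\sum_i(1+x_i^2)^{-1}\le|s(i)|$. If $\phi(x)=xt\,p(t)$ and $f(x)=t\,\tilde p(t)$, then
\[
|D_\phi|\le C\|p\|_{C^1}(1+\Sigma)^2,\quad \sum_i|f(x_i)|\le\|\tilde p\|_{C^1}\Sigma,\quad\sum_i|\phi f'(x_i)|\le C\|p\|_{C^1}\|\tilde p\|_{C^1}\Sigma .
\]
Hence \eqref{eq:ibp} holds for all $\phi\in C_c^\infty(0,\infty)$ and all smooth functions $\Phi$, bounded with bounded derivatives, of finitely many sums $\sum_if(x_i)$ with $f\in C_c^\infty(0,\infty)$.

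Let $\phi$ be supported in a compact interval $I\subset(0,\infty)$, and use only functions $f$ that are constant on $I$. The derivative term in \eqref{eq:ibp} vanishes. So $D_\phi$ has conditional mean zero, given the number of points in $I$ and the positive points outside $I$.

For $k\ge1$ and $\mathbf y=(x_j)_{j>k}$, define on the simplex $0<x_1<\dots<x_k<x_{k+1}$ the function
\begin{equation}
w_{\mathbf y}(x_1,\dots,x_k)=\prod_{i\le k}x_i^\alpha\prod_{i<j\le k}(x_j^2-x_i^2)^\beta\prod_{i\le k<j}\Big(1-\frac{x_i^2}{x_j^2}\Big)^\beta .
\end{equation}
If $x_i$, with $i\le k$, is the only point in $I$, then $D_\phi=\phi'(x_i)+\phi(x_i)\,\partial_i\log w_{\mathbf y}$. Let $\mu_{\mathbf y}$ be the conditional law of $(x_1,\dots,x_k)$ given $\mathbf y$. By Step 2 it lives on the open simplex. Testing against a countable dense family of product functions supported in boxes, we find that almost surely every distributional partial derivative of $\mu_{\mathbf y}/w_{\mathbf y}$ vanishes. The simplex is connected, so $\mu_{\mathbf y}$ has density proportional to $w_{\mathbf y}$.

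\emph{Step 4: comparison.} Extend $w_{\mathbf y}$ by zero. Each factor $(x_j^2-x_i^2)_+^\beta$ is log-supermodular, and hence so is $w_{\mathbf y}$. By the FKG inequality for such densities \cite{KR}, increasing functions are nonnegatively correlated under $\mu_{\mathbf y}$.

If $\mathbf y\le\mathbf y'$ coordinatewise, then $w_{\mathbf y}/w_{\mathbf y'}$ is decreasing in each variable. So $\mu_{\mathbf y}$ is stochastically dominated by $\mu_{\mathbf y'}$. Also, $\mu_{r\mathbf y}$ is the dilation of $\mu_{\mathbf y}$ by $r$.

Now let $(x_j)$ and $(x_j')$ be the positive poles of two independent solutions, and fix $r>1$. By \eqref{eq:rep}, the probability that $x_j\le rx_j'$ for all $j>k$ tends to $1$ as $k\to\infty$. Therefore
\[
\E f(x_1,\dots,x_l)\ \le\ \E f(rx_1',\dots,rx_l')
\]
for every $l$ and every bounded continuous increasing $f$. Let $r\downarrow1$, and then exchange the two solutions. Their laws agree.
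\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ten}]
Consider one sector. If its $\cK_-$ is zero, then $\chi=0$, and the limit is $\Sine_\beta$ as in \S\ref{sec:three}. Otherwise its spectrum is symmetric and its local spectrum has mass $\nu$ at zero. By Lemmas \ref{lem:zero} and \ref{lem:tight}, every limit point of $s$ satisfies the hypotheses of Lemma \ref{lem:unique}.

To identify the limit, take points with density \eqref{eq:laguerre} and define $s$ by the formula in \eqref{eq:rep} with $n_0=0$. Ordinary integration by parts gives \eqref{eq:ibp}, with the last term of \eqref{eq:D} replaced by $-\frac\beta{4n}\sum_ix_i\phi(x_i)$. This is the equation $\cL=0$ with the constant $1$ replaced by $1+(\zeta s+\nu)/(2n)$. The argument for \eqref{eq:holder} at $y=1$ bounds all moments of $s(i)$ uniformly in $n$. So the limit points of this sequence also satisfy the hypotheses of Lemma \ref{lem:unique}, and the common limit is \eqref{eq:limit}.

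Independence follows as in the proof of Theorem \ref{thm:three}, with Lemma \ref{lem:unique} supplying uniqueness when $\chi=1$. The identity $u_i^\top J_ru_j=0$ now follows from Schur's lemma for both signs $\sigma_r$, because the sectors are not equivalent up to sign. The statement about $\nu$ is in Lemma \ref{lem:zero}.
\end{proof}

\section{Proof of Theorem \ref{thm:congruence}}\label{sec:congruence}

All symmetries in this section are those of $X_0$. Put $B=T^\top T$, and let $n_-$ count negative eigenvalues. By Sylvester's law of inertia, $X$ has $n_-(X_0-tB)$ eigenvalues below $t$.

Put $B_0=\cE_+[B]+\cE_-[B]=b_0+J$. Here $b_0=\av B$, and $J\in\cK_-$ is symmetric with $J^2=b_1^2$, where $b_1=\|J\|_2$. If $b_1\ne0$, then $1\pm J/b_1$ is positive semidefinite with normalized trace $1+O(1/N)$, so
\[
b_0\pm b_1=\av{B(1\pm J/b_1)}\ge K^{-2}/2 .
\]
Thus $B_0\ge K^{-2}/2$ in every case. Since $J$ anticommutes with $X_0$,
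\begin{equation}\label{eq:scalar}
B_0^{-1/2}X_0B_0^{-1/2}\ =\ (b_0^2-J^2)^{-1/2}X_0\ =\ X_0/b .
\end{equation}

Let $\Pi$ be the spectral projection of $X_0$ for $[-\eta,\eta]$. It commutes with $X_0$ and $B_0$. By Lemmas \ref{lem:sym} and \ref{lem:que}, it is likely that $\|\Pi(B-B_0)\Pi\|\le\epsilon$. Then
\[
\pm(B-B_0)\ \le\ 2\epsilon\,\Pi+M(1-\Pi),\qquad M\lesssim1/\epsilon .
\]
For $0<t\le N^{-1/2}$, this places $X_0-tB$ between two matrices that commute with $\Pi$. On the range of $1-\Pi$, both differ from $X_0$ by less than $\eta$, so their inertia there is that of $X_0$. On the range of $\Pi$ we have $2\epsilon\le\epsilon'B_0$, where $\epsilon'=4K^2\epsilon\to0$. Therefore
\[
n_-\big(X_0-t(1-\epsilon')B_0\big)\ \le\ n_-(X_0-tB)\ \le\ n_-\big(X_0-t(1+\epsilon')B_0\big).
\]
For $-N^{-1/2}\le t<0$ the inequalities are reversed.

By \eqref{eq:scalar}, the eigenvalues of $X$ and of $X_0/b$ of size at most $N^{-1/2}/2$ agree up to factors $1+o(1)$. Since $bN^{1/2}\to\infty$, the result follows from Theorem \ref{thm:ten}. \hfill$\Box$

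\section{Examples}\label{sec:examples}

We end with two families for which the hypotheses can be checked. If $\kappa=\dim\cK_++\dim\cK_-$, the space of all matrices of a given class (with bounded $\nu$) has dimension asymptotic to $N^2/(2\kappa)$. The first corollary says that exactly balanced relations which keep more than half of these dimensions change neither the class nor the local statistics.

\begin{cor}\label{cor:half}
Fix $\delta\in(0,1)$. Let $W$ be an irreducible space of real symmetric $N\times N$ matrices whose symmetries have total dimension $\kappa$. Let $V\subset W$ have $\dim V\ge(1+\delta)N^2/(4\kappa)$, and suppose that its spherical ensemble satisfies $\E X^2=1$. For large $N$, this ensemble is admissible and irreducible, and it has the same symmetries as $W$.
\end{cor}

\begin{proof}
Let $J_r$ be the basis of symmetries of $W$, so that $\cS[J_r]=\sigma_rJ_r$. Let $Y$ be an eigenvector of $\cS$ orthogonal to them, with $\|Y\|_2=1$ and with eigenvalue $\sigma$ satisfying $|\sigma|\ge1/2$. It suffices to bound $|\sigma|$ away from $1$.

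The $2\kappa$ matrices $J_r$ and $J_rY$ are orthonormal eigenvectors of $\cS$. Indeed, $J_r^\top J_{r'}$ is always a symmetry, its symmetric part is $\delta_{rr'}$ when $\sigma_r=\sigma_{r'}$, and eigenvectors with different eigenvalues are orthogonal. Call these matrices $Y_j$ and their eigenvalues $t_j$. Since $N^2/d\le32$, the first bound in \eqref{eq:bounded} gives $\|Y_j\|\le C$.

Put $t=\sum_jt_j^2=\kappa(1+\sigma^2)$, and consider the operator $A\mapsto\sum_jt_jY_jAY_j^\top$ on symmetric matrices. Its compression to $V$ has trace $dt$. Its squared Hilbert--Schmidt norm is
\[
\frac12\sum_{j,l}t_jt_l\big[(\Tr Y_j^\top Y_l)^2+\Tr\big((Y_j^\top Y_l)^2\big)\big]\ \le\ \frac{N^2t}2+CN .
\]
By Cauchy--Schwarz, $dt\le N^2/2+CN$. Hence $\sigma^2\le(1-\delta)/(1+\delta)+C/N$.
\end{proof}

The fraction one half is sharp, as two diagonal blocks of equal size show.

For the second family, let $n$ be even and let $\psi_1,\dots,\psi_n$ be anticommuting Hermitian involutions of $\C^{2^{n/2}}$. For $S\subset\{1,\dots,n\}$ put $\Psi_S=i^{\binom{|S|}2}\prod_{j\in S}\psi_j$. The \textbf{Sachdev--Ye--Kitaev model} of order $q$ is
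\[
X=\binom nq^{-1/2}\sum_{|S|=q}g_S\Psi_S .
\]
Its local statistics have been predicted from its symmetries and tested numerically \cite{KW,YLX}. We confirm the prediction when $q$ is near $n/2$.

\begin{cor}\label{cor:syk}
There is $c'>0$ such that the model is admissible for all large even $n$ and all $q$ with $|q/n-1/2|\le c'$. Theorems \ref{thm:three} and \ref{thm:ten} apply, with $\nu=0$ and with the following class for each sector.
\[
\begin{array}{c|cccc}
&n\equiv0&n\equiv2&n\equiv4&n\equiv6\pmod 8\\\hline
q\equiv0\pmod4&\rm AI&\rm A&\rm AII&\rm A\\
q\equiv1\pmod4&\rm BDI&\rm CI&\rm CII&\rm DIII\\
q\equiv2\pmod4&\rm D&\rm A&\rm C&\rm A\\
q\equiv3\pmod4&\rm BDI&\rm DIII&\rm CII&\rm CI
\end{array}
\]
\end{cor}

\begin{proof}
Here $N=2^{n/2+1}$. The $\Psi_S$ are mutually orthogonal involutions, so $\E X^2=1$. For small $c'$ we have $\binom nq\ge N^{2-c}$, which is (T).

By the classification of real Clifford algebras, there is an antiunitary $\Theta$ commuting with every $\psi_j$. It satisfies $\Theta^2=1$ for $n\equiv0,2$ and $\Theta^2=-1$ for $n\equiv4,6\pmod8$. The operators $\Psi_U$, $i\Psi_U$, $\Psi_U\Theta$ and $i\Psi_U\Theta$ form an orthogonal basis of $M_N(\R)$. Each is an eigenvector of $\cS$, and its eigenvalue is, up to sign, the average of $(-1)^{|S\cap U|}$ over $|S|=q$.

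If $j\in U$ and $j'\notin U$, exchanging $j$ and $j'$ cancels the terms in which $S$ contains exactly one of them. The average is then at most $1-2q(n-q)/(n(n-1))$ in absolute value. This proves (G), and it shows that the symmetries are generated by $i$, $\Theta$ and $\Gamma=\Psi_{\{1,\dots,n\}}$. The table follows from
\[
\Gamma X=(-1)^qX\Gamma,\qquad\Theta X=(-1)^{\binom q2}X\Theta,\qquad\Theta\Gamma=(-1)^{n/2}\Gamma\Theta .
\]
Exact balance gives $\iota=0$, so $\nu\le1$ by \eqref{eq:index}. The nonzero eigenvalues come in pairs and the dimension of a sector is a large power of $2$, so $\nu=0$.
\end{proof}

None of our hypotheses can simply be omitted. The case $q=1$ above satisfies (B) and (G), but it has only two distinct eigenvalues, so some thickness is needed. An exponentially small generic tilt of the space of two equal diagonal blocks is thick, balanced and irreducible, but its local spectrum converges to a superposition of two sine processes, so some gap is needed. Without balance, the density of states can be infinite at zero \cite{KrRe}.

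A finite density at zero does provide the balancing matrix in Theorem \ref{thm:congruence}. Suppose that (T) holds and $\E X^2\ge1/K$. Let $M_y>0$ solve the Dyson equation $M_y^{-1}=y+\cS[M_y]$, and suppose that $\liminf_{y\downarrow0}\av{M_y}\le K$. Any corresponding limit point $M$ satisfies $\cS[M]\le K^2$, and hence $K^{-2}\le M\le K^3$. Then $T=M^{1/2}$ makes $T^\top XT$ exactly balanced.

We have not optimized $c$. We expect that a gap much larger than $1/N$ suffices for balanced spaces of dimension comparable to $N^2$, but we do not prove this. Our results also do not reach the spectral edges, or spaces as thin as the Toeplitz matrices and the Sachdev--Ye--Kitaev model of fixed order.

\begin{thebibliography}{ADMN}

\bibitem[AEK]{AEK} O. Ajanki, L. Erd\H os and T. Kr\"uger, \emph{Stability of the matrix Dyson equation and random matrices with correlations}, Probab. Theory Related Fields \textbf{173} (2019).

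\bibitem[ADMN]{ADMN} G. Akemann, P. H. Damgaard, U. Magnea and S. Nishigaki, \emph{Universality of random matrices in the microscopic limit and the Dirac operator spectrum}, Nuclear Phys. B \textbf{487} (1997).

\bibitem[AZ]{AZ} A. Altland and M. R. Zirnbauer, \emph{Nonstandard symmetry classes in mesoscopic normal-superconducting hybrid structures}, Phys. Rev. B \textbf{55} (1997).

\bibitem[Ba]{Ba} J. C. Baez, \emph{The tenfold way}, Notices Amer. Math. Soc. \textbf{67} (2020).

\bibitem[BBvH]{BBvH} A. S. Bandeira, M. T. Boedihardjo and R. van Handel, \emph{Matrix concentration inequalities and free probability}, Invent. Math. \textbf{234} (2023).

\bibitem[BH]{BH} P. Bourgade and J. Huang, \emph{Loop equations characterize random matrix statistics}, arXiv:2607.07617.

\bibitem[BMP]{BMP} P. Bourgade, K. Mody and M. Pain, \emph{Optimal local law and central limit theorem for $\beta$-ensembles}, Comm. Math. Phys. \textbf{390} (2022).

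\bibitem[Ch]{Ch} Z. Che, \emph{Universality of random matrices with correlated entries}, Electron. J. Probab. \textbf{22} (2017).

\bibitem[CES]{CES} G. Cipolloni, L. Erd\H os and D. Schr\"oder, \emph{Eigenstate thermalization hypothesis for Wigner matrices}, Comm. Math. Phys. \textbf{388} (2021).

\bibitem[Dy]{Dy} F. J. Dyson, \emph{The threefold way. Algebraic structure of symmetry groups and ensembles in quantum mechanics}, J. Math. Phys. \textbf{3} (1962).

\bibitem[EKS]{EKS} L. Erd\H os, T. Kr\"uger and D. Schr\"oder, \emph{Random matrices with slow correlation decay}, Forum Math. Sigma \textbf{7} (2019).

\bibitem[GG]{GG} F. G\"otze and M. Gordin, \emph{Limit correlation functions for fixed trace random matrix ensembles}, Comm. Math. Phys. \textbf{281} (2008).

\bibitem[GHW]{GHW} A. Guionnet, J. Huang and X. Wang, \emph{Bulk universality for polynomials of Wigner matrices}, arXiv:2612.10014.

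\bibitem[HHZ]{HHZ} P. Heinzner, A. Huckleberry and M. R. Zirnbauer, \emph{Symmetry classes of disordered fermions}, Comm. Math. Phys. \textbf{257} (2005).

\bibitem[KW]{KW} T. Kanazawa and T. Wettig, \emph{Complete random matrix classification of SYK models with $\mathcal N=0,1$ and $2$ supersymmetry}, J. High Energy Phys. (2017).

\bibitem[KR]{KR} S. Karlin and Y. Rinott, \emph{Classes of orderings of measures and related correlation inequalities, I}, J. Multivariate Anal. \textbf{10} (1980).

\bibitem[KM]{KM} G. S. Kopp and S. J. Miller, \emph{Spherical matrix ensembles}, arXiv:1501.01848.

\bibitem[KrRe]{KrRe} T. Kr\"uger and D. Renfrew, \emph{Singularity degree of structured random matrices}, arXiv:2108.08811.

\bibitem[La]{La} R. Lata\l a, \emph{Estimates of moments and tails of Gaussian chaoses}, Ann. Probab. \textbf{34} (2006).

\bibitem[MS]{MS} L. Molag and M. Stevens, \emph{Universality for conditional measures of the Bessel point process}, Random Matrices Theory Appl. \textbf{10} (2021).

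\bibitem[PPW]{PPW} T. Papenbrock, Z. Pluha\v r and H. A. Weidenm\"uller, \emph{Level repulsion in constrained Gaussian random-matrix ensembles}, arXiv:cond-mat/0603525.

\bibitem[PW]{PW} Z. Pluha\v r and H. A. Weidenm\"uller, \emph{Spectral fluctuation properties of constrained unitary ensembles of Gaussian-distributed random matrices}, arXiv:0901.4389.

\bibitem[RR]{RR} J. A. Ram\'irez and B. Rider, \emph{Diffusion at the random matrix hard edge}, Comm. Math. Phys. \textbf{288} (2009).

\bibitem[TV]{TV} T. Tao and V. Vu, \emph{Random matrices: the distribution of the smallest singular values}, Geom. Funct. Anal. \textbf{20} (2010).

\bibitem[Wa]{Wa} C. T. C. Wall, \emph{Graded Brauer groups}, J. Reine Angew. Math. \textbf{213} (1964).

\bibitem[YLX]{YLX} Y.-Z. You, A. W. W. Ludwig and C. Xu, \emph{Sachdev--Ye--Kitaev model and thermalization on the boundary of many-body localized fermionic symmetry-protected topological states}, Phys. Rev. B \textbf{95} (2017).

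\end{thebibliography}

\end{document}
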